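# The Complexity of Inconsistency in PDGs at Three Levels of Precision

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Richardson and Halpern [2] introduced Probabilistic Dependency Graphs (PDGs), which can hold any collection of conditional probability tables, whether or not the tables agree. The manuscript *Inference, Dynamics, and Inconsistency in PDGs* [1] proposes to base inference on a PDG's degree of inconsistency $\langle\!\langle \mathcal M\rangle\!\rangle_\gamma$. It proves that deciding consistency is NP-hard, and that computing $\langle\!\langle \mathcal M\rangle\!\rangle_\gamma$ is #P-hard for $\gamma>0$ (its Props 2.8 and 2.9). Richardson, Halpern, and De Sa [3] later gave a polynomial-time algorithm for bounded tree-width and small $\gamma$. For general PDGs, as far as we know, #P-hardness has remained the strongest lower bound, and no upper bound has matched it.

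We give matching bounds, which depend on the precision required.

1. **Exact comparison.** For every fixed rational $\gamma>0$, with edge weights given in the input, deciding whether $\langle\!\langle \mathcal M\rangle\!\rangle_\gamma\le\log r$ is complete for $\exists\mathbb R^\Sigma$, the existential theory of the reals with summation.
2. **Error $2^{-k}$.** For every fixed rational $\gamma\ge 0$ and every fixed finite set of edge weights, the problem is equivalent to one of SAT, #SAT, and the $\mathsf{NP}^{\mathsf{PP}}$-complete problem E-MAJSAT. When all weights equal 1, the three cases are $\gamma=0$, $0<\gamma\le1$, and $\gamma>1$.
3. **Error $1/k$.** In all three of those cases, randomized polynomial time with a SAT oracle suffices.

So #P describes the $k$-bit problem correctly for small positive $\gamma$. Past an explicit threshold the problem is strictly harder, unless $\mathsf{NP}^{\mathsf{PP}}=\mathsf P^{\mathsf{PP}}$.

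### Outline

Section 2 states these three results (Props 2.1–2.3). Section 3 takes up two questions from [1] about bounded tree-width. With unrestricted weights and domain sizes, exact comparison is $\exists\mathbb R$-complete at tree-width two (Prop 3.1). Inference in the limit $\gamma\to0$ is PosSLP-hard on paths with unrestricted domain sizes, and as hard as comparing sums of square roots on trees of binary variables (Prop 3.2). All proofs are in Appendix A.

### Notation and PDGs

**Definition 1.1** ([2, 3]). A PDG $\mathcal M$ consists of finitely many finite-valued variables and finitely many edges. An edge $L$ has a possibly empty set $S_L$ of sources, a disjoint set $T_L$ of targets, a conditional probability distribution (cpd) $p_L(T_L\mid S_L)$, and weights $\alpha_L\ge0$ and $\beta_L>0$. Parallel edges are allowed. For $\gamma\geq 0$, the *score* of a joint distribution $\mu$ is

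$$[\![\mathcal M]\!]_\gamma(\mu)=\sum_L\beta_L\,\mathbb E_\mu\log\frac{\mu(T_L\mid S_L)}{p_L(T_L\mid S_L)}+\gamma\Big(\sum_L\alpha_L\mathrm H_\mu(T_L\mid S_L)-\mathrm H(\mu)\Big),$$

and the *inconsistency* is $\langle\!\langle \mathcal M\rangle\!\rangle_\gamma=\inf_\mu[\![\mathcal M]\!]_\gamma(\mu)$. □

Logarithms are natural, and $\boldsymbol D$ is relative entropy. The cpds are explicit tables. Their entries and the weights are rationals written in binary. The tree-width of $\mathcal M$ is that of the hypergraph with hyperedges $S_L\cup T_L$. For small $\gamma>0$ the optimal distribution is unique, and it has a limit $[\![\mathcal M]\!]^*$ as $\gamma\to0$ [2].

A *world* $w$ assigns a value to every variable, and $p_L(w)$ is the table entry that it selects. Let $d$ be the total number of table entries, and put

$$\Omega=\{w: p_L(w)>0\text{ for all }L\},\qquad c(w)=-\sum_L\beta_L\log p_L(w),$$
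$$\lambda_L=\beta_L-\gamma\alpha_L,\qquad \Lambda=\sum_L|\lambda_L|.$$

The score is finite exactly on the simplex $\Delta\Omega$, where it is continuous and equals

$$[\![\mathcal M]\!]_\gamma(\mu)=\mathbb E_\mu c-\sum_L\lambda_L\mathrm H_\mu(T_L\mid S_L)-\gamma \mathrm H(\mu).\tag{1}$$

In particular, the infimum is attained whenever $\Omega\neq\emptyset$. An approximation algorithm must report $\infty$ when $\Omega=\emptyset$. The precision parameter $k$ is always written in unary.

## 2 Complexity of Inconsistency

### 2.1 Exact Comparison

A *Σ-term* is a formula built from real variables and the constants $0,\pm1$, using addition, multiplication, and the operator $\sum_{e=0}^1$, which binds a variable $e$. Nested operators express exponentially long sums. Consider sentences $\exists x_1\cdots\exists x_n\,\psi$, where $\psi$ is a Boolean combination of comparisons between Σ-terms. The class $\exists\mathbb R^\Sigma$ consists of the problems that reduce to the truth of such sentences by polynomial-time many-one reductions. Without the summation operator, one obtains $\exists\mathbb R$.

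The class $\exists\mathbb R^\Sigma$ arose in the study of probabilistic satisfiability. It contains $\exists\mathbb R$ and $\mathsf{NP}^{\mathsf{PP}}$, and lies in PSPACE [4, 5].

**Prop 2.1.** *Fix a rational $\gamma>0$. Given a PDG $\mathcal M$ and a rational $r>0$, deciding whether $\langle\!\langle \mathcal M\rangle\!\rangle_\gamma\le\log r$ is $\exists\mathbb R^\Sigma$-complete. Hardness holds with binary variables, at most two sources per edge, all $\beta_L=1$, and all $\alpha_L\in\{0,1,1+1/\gamma\}$.* [Proof: A.1]

For the upper bound, we show that an optimal distribution is a factor graph satisfying polynomially many self-consistency equations. The factorization itself is stated without proof in [1, Prop 4.1]. For the lower bound, we use the score to force variables to be independent while leaving their marginals free. Those marginals then serve as real unknowns.

### 2.2 Exponentially Small Error

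E-MAJSAT asks, of a Boolean formula $\varphi(\mathbf x,\mathbf y)$, whether some $\mathbf x$ makes $\varphi$ true for a majority of the $\mathbf y$. It is $\mathsf{NP}^{\mathsf{PP}}$-complete [6].

**Prop 2.2** (Trichotomy). *Fix a rational $\gamma\ge0$ and a finite nonempty set $W$ of rational weight pairs $(\alpha,\beta)$, with $\alpha\ge0$ and $\beta>0$. For PDGs whose edges have weights in $W$, computing $\langle\!\langle \mathcal M\rangle\!\rangle_\gamma$ to within $2^{-k}$ is polynomial-time Turing equivalent to*

- *(a) SAT, if $\gamma=0$;*
- *(b) #SAT, if $\gamma>0$ and $\beta\ge\gamma\alpha$ for every pair in $W$;*
- *(c) E-MAJSAT, if $\beta<\gamma\alpha$ for some pair in $W$.*

*The lower bounds hold with binary variables and at most three sources per edge. The upper bounds also hold when $\gamma$ and the weights are part of the input, subject to the condition of the relevant case.* [Proof: A.2]

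The lower bounds in (a) and (b) are essentially those of [1]. What we add is the three upper bounds and the lower bound in (c).

The upper bounds apply the ellipsoid method to a dual problem with a counting oracle, as Roughgarden and Kearns [7] and Singh and Vishnoi [8] do for maximum entropy. A PDG also has conditional entropies of both signs, so its dual is a min–max problem. The lower bound in (c) draws on the entropic formula for marginal MAP of Liu and Ihler [9]; that problem is $\mathsf{NP}^{\mathsf{PP}}$-complete for Bayesian networks [10].

It is suggested in [1, §2.3] that inference should cost no more for PDGs than for factor graphs. The same dual confirms this for $k$-bit marginals in case (b), at any tree-width.

**Corollary 2.2.1.** *Suppose that $\gamma>0$, $\Omega\ne\emptyset$, and $\beta_L\ge\gamma\alpha_L$ for all $L$. The probability of any partial assignment under the optimal distribution can be computed to within $2^{-k}$ in polynomial time with a #SAT oracle.* [Proof: A.2]

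### 2.3 Polynomially Small Error

The differences among the three cases appear only at high precision.

**Prop 2.3.** *Fix $\gamma$ and $W$ as in Prop 2.2, in any of the three cases. Computing $\langle\!\langle \mathcal M\rangle\!\rangle_\gamma$ to within $1/k$ is NP-hard, and can be done with success probability at least $2/3$ in randomized polynomial time with a SAT oracle.* [Proof: A.3]

The proof needs no convexity. It uses the method of types [11] to replace the whole minimization by one sum, which can be estimated by approximate counting [12]. By Toda's theorem [13], neither this problem nor case (a) of Prop 2.2 is #P-hard unless the polynomial hierarchy collapses.

## 3 Bounded Tree-Width

### 3.1 Large γ

Section 3 of [1] asks what can be said at bounded tree-width once $\gamma$ is too large for the score to be convex. For exact comparison, bounding the tree-width removes the summation operator and leaves the rest of the difficulty.

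**Prop 3.1.** *Fix a rational $\gamma>0$ and an integer $\tau\ge2$. For PDGs of tree-width at most $\tau$, with unrestricted weights and domain sizes, deciding whether $\langle\!\langle \mathcal M\rangle\!\rangle_\gamma\le\log r$ is $\exists\mathbb R$-complete.* [Proof: A.1]

### 3.2 The Limit of Small γ

Conjecture 3.1 of [1] predicts polynomial-time inference at bounded tree-width, and [1, §3.1] pursues this for $[\![\mathcal M]\!]^*$. An obstacle appears already in the following models, which iterate Example 1 of [1].

**Definition 3.1.** A *hidden Markov PDG* has state variables $X_0,\dots,X_n$ and edges $X_{i-1}\to X_i$ with cpds $P_i$ and confidences $\beta_i\in\{1,2\}$. No edge enters $X_0$. A state $X_i$ may carry an *observation*: a binary variable $O_i$, an edge $X_i\to O_i$, and a sourceless edge asserting $O_i=1$, both edges having $\beta=1$. Every edge has $\alpha=1$. □

These PDGs have tree-width one. We reduce two problems to them, neither of which is known to be in P.

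- *PosSLP* asks whether the integer computed from 1 by a straight-line program over $+,-,\times$ is positive [14]. Under a constructive form of the radical conjecture, $\mathrm{PosSLP}\in\mathsf{BPP}$ would imply $\mathsf{NP}\subseteq\mathsf{BPP}$ [15].
- *Sum of square roots* asks whether $\sum_j\sqrt{a_j}\ge b$, for given positive integers $a_j$ and $b$.

**Prop 3.2.** *For hidden Markov PDGs of finite inconsistency, computing $[\![\mathcal M]\!]^*(X_0=1)$ to within $1/5$ is*

- *(a) at least as hard as sum of square roots, even if all variables are binary;*
- *(b) PosSLP-hard if domain sizes are unrestricted, even if the underlying graph is a path.* [Proof: A.4]

Encoding signed numbers as differences of monotone computations follows Tarasov and Vyalyi [16] and Etessami and Yannakakis [17]. Extracting multiplication from a curved function at a tiny scale is also a known idea; see [18].

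Polynomial-time inference for $[\![\mathcal M]\!]^*$ at bounded tree-width is stated in [3], using two conic programs, the second built from a solution of the first. By Prop 3.2, a bound on bit operations that is polynomial in the input size would put both problems above in P. This does not affect the algorithm of [3] for fixed positive $\gamma$.

The construction also limits, unconditionally, the proposal in [1, §2.1] to let $\gamma$ decay during optimization.

**Corollary 3.2.1.** *For each $K\geq1$ there is a hidden Markov PDG with $2K+2$ variables, each with at most three values, such that $[\![\mathcal M]\!]^*(X_0=1)=1$, but the optimal distribution gives $X_0=1$ probability less than $0.6$ for every $\gamma\ge 2^{4-2^K}$.* [Proof: A.4]

## 4 Discussion

Each part of (1) accounts for one level of the trichotomy. Hard constraints require search, the joint entropy requires counting, and edges with $\lambda_L<0$ add a search on top of the counting. The condition $\beta\ge\gamma\alpha$, which [3] uses to guarantee convexity, is therefore also the boundary between two complexity classes.

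Two questions remain open. We have not classified exact comparison under the restriction $\beta\ge\gamma\alpha$, and for inference in the limit we have proved only lower bounds.

## A Proofs and Lemmas

### A.1 Exact Comparison

A *sign* is a variable with values $\pm1$. An *open network* is a Bayesian network in which some roots, called *free*, have no specified distribution, together with a list of signs called *tests*. It is *balanced* if the free roots can be given distributions under which every test has mean zero. As in any Bayesian network, the roots are independent.

**Lemma A.1.** *Let $\gamma>0$. From an open network, form a PDG $\mathcal M$ with*

- *an edge for each specified cpd, with $\alpha=\beta=1$;*
- *a sourceless uniform edge into each free root, with $\alpha=1+1/\gamma$ and $\beta=1$;*
- *a sourceless uniform edge into each test, with $\alpha=0$ and $\beta=1$.*

*Let $r$ be the product of the domain sizes of the free roots. Then $\langle\!\langle \mathcal M\rangle\!\rangle_\gamma\le\log r$ if and only if the network is balanced.*

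*Proof.* The edge into a free root $X$ with $m$ values contributes $\log m-\mathrm H(X)+(\gamma+1)\mathrm H(X)=\log m+\gamma\mathrm H(X)$. So the score is $\log r$, plus the divergences from the specified cpds, plus the divergences of the tests from uniform, plus

$$\gamma\Big(\sum_X\mathrm H_\mu(X\mid \mathrm{Pa}\,X)-\mathrm H(\mu)\Big),$$

where the sum is over all variables. By the chain rule, this last term is nonnegative, and it vanishes exactly when $\mu$ factorizes along the network. Hence the score is at least $\log r$, with equality exactly when $\mu$ witnesses that the network is balanced. The infimum is attained, so the claim follows. □

**Prop 2.1** (restated). *For fixed rational $\gamma>0$, deciding $\langle\!\langle \mathcal M\rangle\!\rangle_\gamma\le\log r$ is $\exists\mathbb R^\Sigma$-complete.*

*Proof.* **Membership.** Take real unknowns $q_L(s,t)\ge0$ and $\phi_L(s,t)\ge0$ for each table entry. Write $\Phi(w)=\prod_L\phi_L(w)$ and $Z=\sum_w\Phi(w)$. Impose the following conditions, the first two for all $L,s,t$.

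1. Either $\phi_L(s,t)=0$, or else $p_L(t\mid s)>0$, $q_L(s,t)>0$, and $\phi_L(s,t)^\gamma\, q_L(s,t)^{\lambda_L}=p_L(t\mid s)^{\beta_L}$.
2. $\sum_{w:\,S_L=s,\,T_L=t}\Phi(w)=q_L(s,t)\sum_{w:\,S_L=s}\Phi(w)$.
3. $Z>0$ and $rZ^\gamma\ge1$.

Suppose that conditions 1 and 2 hold with $Z>0$, and let $\mu=\Phi/Z$. On the support of $\mu$, condition 2 gives $q_L=\mu(T_L\mid S_L)$, and condition 1 gives

$$c(w)+\sum_L\lambda_L\log q_L(w)+\gamma\log\mu(w)=-\gamma\log Z.\tag2$$

Taking expectations and using (1), we find $[\![\mathcal M]\!]_\gamma(\mu)=-\gamma\log Z$. So any solution of 1–3 shows that $\langle\!\langle \mathcal M\rangle\!\rangle_\gamma\le\log r$.

Conversely, suppose that this inequality holds, and let $\mu$ be optimal. Let $\Omega'$ be the set of worlds that select, on every edge, a pair $(s,t)$ with $\mu(s,t)>0$. Then $\operatorname{supp}\mu\subseteq\Omega'\subseteq\Omega$. On $\Delta\Omega'$, the conditional entropies in (1) involve only marginal probabilities that are positive at $\mu$, so they are differentiable at $\mu$.

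If some $w\in\Omega'$ had $\mu(w)=0$, then passing to $(1-\eta)\mu+\eta\delta_w$ would change the score by $\gamma\eta\log\eta+O(\eta)$, which is negative for small $\eta$. Thus $\mu$ lies in the relative interior of $\Delta\Omega'$.

Set $q_L(s,t)=\mu(t\mid s)$, or 0 if $\mu(s)=0$. The derivative of $-\mathrm H_\mu(T_L\mid S_L)$ with respect to $\mu(w)$ is $\log q_L(w)$. Stationarity therefore says that the left side of (2) is constant on $\Omega'$. Define $\phi_L$ by the equation in condition 1 where $\mu(s,t)>0$, and as 0 elsewhere. Then $\mu\propto\Phi$, so conditions 1 and 2 hold and $Z>0$. Since $-\gamma\log Z$ is the score of $\mu$, condition 3 holds too.

It remains to write the conditions at polynomial length. After clearing denominators in the exponents, we express powers by repeated squaring with extra unknowns. We encode worlds by bits. A table lookup is then a sum, over the entries, of the entry times a product of literals $e$ or $1-e$. Indicators of partial assignments and of valid codes have the same form. Each sum over worlds is thus a Σ-term of polynomial size.

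**Hardness.** We convert a sentence into an open network and apply Lemma A.1.

*Step 1: equations.* Rewrite the quantifier-free part using $\wedge$, $\vee$, and atoms $t>0$ and $t\ge0$. Give each subformula an unknown $u$, and each atom a further unknown $y$. Impose

- $u=ty^2-1$ for an atom $t>0$, and $u=t-y^2$ for an atom $t\ge0$;
- $u=u_1u_2$ for a disjunction, and $u=u_1^2+u_2^2$ for a conjunction;
- $u=0$ for the whole formula.

The resulting system, which we write as $t_1(\mathbf x)=\dots=t_m(\mathbf x)=0$, is solvable exactly when the sentence is true.

*Step 2: a bound on solutions.* By induction, a Σ-term with $s$ symbols defines a polynomial of degree at most $s$ whose coefficients have absolute sum at most $2^s$. If an integer polynomial in $n$ variables, of degree at most $\Delta\ge2$ and with $b$-bit coefficients, has a real zero, then it has one of norm at most $2^{b\Delta^{O(n)}}$ [19]. Apply this to $\sum_j t_j^2$. For a polynomially bounded $K$ and $z:=2^{-2^K}$, the system, if solvable, has a solution with all $|x_i|\le1/z$.

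*Step 3: the network.* Every node will be a sign, specified by its conditional mean given at most two parents. A test with conditional mean $(A-B)/2$ enforces $\mathbb EA=\mathbb EB$. In particular, we can make an independent *copy* of a root by adding a free root and enforcing that the two means agree.

Take a root $\zeta_0$ with mean $1/2$, and free roots $\zeta_1,\dots,\zeta_K$. Enforce that $\zeta_{j+1}$ has the same mean as the product of two copies of $\zeta_j$. Then $\mathbb E\zeta_K=z$. For each unknown, take a free root $\xi_i$, and interpret $x_i$ as $\mathbb E\xi_i/z$. For each summation operator, take a fair sign, read as a bit $e$.

For each occurrence of a subterm $t$, we construct a sign $C_t$ and an integer $h(t)$, at most the size of $t$, such that

$$\mathbb E[\,C_t\mid\text{the bits of the summations enclosing }t\,]=(z/2)^{h(t)}\,t.$$

Every copy and auxiliary sign used below is fresh.

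- For a constant or a bound variable, take a sign with that conditional mean, and $h=0$.
- For $x_i$, take a sign whose conditional mean is half of a copy of $\xi_i$, and $h=1$.
- For $t\cdot t'$, take $C_tC_{t'}$ and add the exponents. The two factors are independent given the enclosing bits, since they have no other common ancestor.
- For $t+t'$, first equalize the exponents by multiplying by independent signs of mean $z/2$. Take a sign whose conditional mean is the average of the two results, and multiply it by a copy of $\zeta_K$. The exponent is $\max(h(t),h(t'))+1$.
- For $\sum_{e}t$, multiply $C_t$ by a copy of $\zeta_K$. Averaging over $e$ gives the identity with exponent $h(t)+1$.

Finally, make each $C_{t_j}$ a test. The network has polynomial size, and it is balanced exactly when the system has a solution with all $|x_i|\le 1/z$. The PDG of Lemma A.1 meets the restrictions in the statement. □

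**Prop 3.1** (restated). *At any fixed tree-width bound $\tau\ge2$, the same problem is $\exists\mathbb R$-complete.*

*Proof.* At bounded tree-width, variable elimination evaluates the sums in conditions 2 and 3 with polynomially many arithmetic operations. Naming each intermediate value by a new unknown gives a sentence without summation operators.

For hardness we use ETR-INV, which is $\exists\mathbb R$-complete [20]. It asks for $x_1,\dots,x_n\in[1/2,2]$ satisfying given equations of the forms $x_i=1$, $x_i+x_j=x_l$, and $x_ix_j=1$. Add nonnegative slack unknowns equal to $x_i-1/2$ and $2-x_i$, and one more that brings the total of all unknowns to $4n$. After dividing by $4n$, we have equations of degree at most two in a probability vector $u$.

Introduce a second probability vector $u'$ and the equations $u_i=u'_i$. Replace one factor of each quadratic monomial by its primed version, and multiply the other monomials by $\sum_i u_i$ or $\sum_i u'_i$ as needed. Every equation then has the form $u^{\top}B_ju'=0$. Scale each $B_j$ to have entries in $[-1,1]$.

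Take free roots $X$ and $Y$, whose distributions represent $u$ and $u'$, and tests $C_j$ with conditional means $B_j(X,Y)$. This network is balanced exactly when the equations are solvable. The PDG of Lemma A.1 has a tree decomposition with bags $\{X,Y,C_j\}$. □

### A.2 The Trichotomy

One SAT query decides whether $\Omega=\emptyset$, so for the upper bounds we assume that $\Omega\neq\emptyset$. For $\theta\in\mathbb R^d$, define

$$q^\theta_L(t\mid s)=\frac{e^{\theta_{L,s,t}}}{\sum_{t'}e^{\theta_{L,s,t'}}},\qquad E_\theta(w)=c(w)+\sum_L\lambda_L\log q^\theta_L(w),$$
$$J(\mu,\theta)=\mathbb E_\mu E_\theta-\gamma\mathrm H(\mu),\qquad F(\theta)=\min_{\mu\in\Delta\Omega}J(\mu,\theta).$$

If $\gamma=0$, then $F(\theta)=\min_{w\in\Omega}E_\theta(w)$. If $\gamma>0$, then $F(\theta)=-\gamma\log\sum_{w\in\Omega}e^{-E_\theta(w)/\gamma}$. Write $\theta=(\theta^+,\theta^-)$, where $\theta^-$ holds the coordinates of the edges with $\lambda_L<0$.

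**Lemma A.2.** *The function $F$ is concave in $\theta^+$ and $2\Lambda$-Lipschitz in the supremum norm. For every $R>0$, with all coordinates ranging over $[-R,0]$,*

$$\Big|\langle\!\langle \mathcal M\rangle\!\rangle_\gamma-\min_{\theta^-}\max_{\theta^+}F(\theta)\Big|\le\Lambda d\,e^{-R}.$$

*Proof.* Each $\log q_L^\theta(t\mid s)$ is concave and 2-Lipschitz in $\theta$. So $J$ has the two properties claimed, and they survive taking a minimum over $\mu$.

Fix $\mu$ and $L$. Gibbs' inequality gives $\mathbb E_\mu\log q_L^\theta\le-\mathrm H_\mu(T_L\mid S_L)$ for all $\theta$. Now choose $e^{\theta_{L,s,t}}=\max\{\mu(t\mid s),e^{-R}\}$, filling rows with $\mu(s)=0$ arbitrarily. In the other rows the normalizer is at most $1+de^{-R}$, so this choice comes within $de^{-R}$ of equality. Different edges have disjoint coordinates. By (1), therefore,

$$\Big|[\![\mathcal M]\!]_\gamma(\mu)-\min_{\theta^-}\max_{\theta^+}J(\mu,\theta)\Big|\le\Lambda d\,e^{-R}\qquad\text{for all }\mu\in\Delta\Omega.$$

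Minimize over $\mu$, and exchange the two minima. For fixed $\theta^-$, the function $J$ is continuous, convex in $\mu$, and concave in $\theta^+$, on compact convex sets. The minimax theorem then lets us exchange $\min_\mu$ with $\max_{\theta^+}$. □

**Prop 2.2** (restated). *Computing $\langle\!\langle \mathcal M\rangle\!\rangle_\gamma$ to within $2^{-k}$ is equivalent to SAT, #SAT, and E-MAJSAT in cases (a), (b), and (c), respectively.*

*Proof.* **Evaluating $F$.** Let $\theta$ be rational and $0<\delta\le1$. Rounding the tables that make up $E_\theta$ gives a dyadic-valued function $\tilde E$, computable in polynomial time, that is within $\delta$ of $E_\theta$ on $\Omega$. This changes $F$ by at most $\delta$. Binary search with a SAT oracle finds $E_0=\min_\Omega\tilde E$, which suffices if $\gamma=0$.

If $\gamma>0$, we need

$$E_0-\gamma\log\sum_{w\in\Omega}e^{-(\tilde E(w)-E_0)/\gamma}.$$

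Each summand lies in $[0,1]$, and the sum is at least 1. Approximate each summand to within $2^{-b}$ by a nonnegative multiple of $2^{-b}$, where $2^{-b}$ times the number of worlds is at most $\delta/(2+2\gamma)$. This changes the displayed value by at most $\delta$, and $2^b$ times the new sum is a #P function. So one #SAT computation completes the evaluation. The time is polynomial in the input length, the length of $\theta$, and $\log(1/\delta)$.

**Upper bounds.** We use the ellipsoid method in the following form [21, Theorem 4.3.13]. Suppose that a concave Lipschitz function on $\mathbb R^n$ is given by an oracle for arbitrarily accurate values. Then a point of a given box that maximizes it to within $\delta$ can be found deterministically, in time polynomial in $n$, $\log(1/\delta)$, and the bit lengths of the box and the Lipschitz constant.

Choose an integer $R$ of polynomial magnitude with $\Lambda de^{-R}\le2^{-k-2}$. In cases (a) and (b) there is no $\theta^-$. Lemma A.2 and the ellipsoid method then give the result, with a SAT oracle and a #SAT oracle respectively.

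In general, the same procedure deterministically computes a value $\tilde g(\theta^-)$ within $2^{-k-2}$ of $g(\theta^-)=\max_{\theta^+}F(\theta)$. Since $g$ is $2\Lambda$-Lipschitz, restricting $\theta^-$ to a dyadic grid with polynomially many bits per coordinate changes its minimum by at most $2^{-k-2}$. Whether some grid point has $\tilde g\le y$ is a question in $\mathsf{NP}^{\#\mathsf P}=\mathsf{NP}^{\mathsf{PP}}$. Binary search on $y$, to accuracy $2^{-k-2}$, finishes the computation.

**Lower bounds.** Fix one pair $(\alpha,\beta)\in W$, with $\beta<\gamma\alpha$ in case (c), and use it on every edge. We start from a variant of the encoding in [1]. Given a 3-CNF formula $\varphi$, add a binary variable $U$ and a sourceless edge asserting $U=1$. For each clause, add an edge from its variables to $U$, asserting that $U$ is the truth value of the clause.

A distribution has finite score exactly when it is supported on satisfying assignments with $U=1$. All of these edges then contribute zero. So the inconsistency is $\infty$ if $\varphi$ is unsatisfiable, and is otherwise $-\gamma\log\#\varphi$. For $\gamma>0$, linearly many bits determine the number $\#\varphi$ of satisfying assignments. This proves (a) and (b).

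For (c), split the variables into $\mathbf X=(X_1,\dots,X_n)$ and $\mathbf Y$. Let $N(\mathbf x)$ count the satisfying extensions of $\mathbf x$, and assume that $\varphi$ is satisfiable. Add $m=\lceil\gamma/(\gamma\alpha-\beta)\rceil$ sourceless uniform edges into each $X_i$. Each contributes $\beta\log2+(\gamma\alpha-\beta)\mathrm H(X_i)$. Every finite score therefore satisfies

$$\begin{aligned}[\![\mathcal M]\!]_\gamma(\mu)-nm\beta\log2&=m(\gamma\alpha-\beta)\sum_i\mathrm H(X_i)-\gamma\mathrm H(\mathbf X)-\gamma\mathrm H(\mathbf Y\mid\mathbf X)\\&\ge-\gamma\mathrm H(\mathbf Y\mid\mathbf X)\ \ge\ -\gamma\log\max_{\mathbf x}N(\mathbf x).\end{aligned}$$

Equality holds when $\mathbf X$ is fixed at a maximizer and $\mathbf Y$ is uniform on its satisfying extensions. So linearly many bits of the inconsistency determine $\max_{\mathbf x}N(\mathbf x)$. Any Boolean formula can be put into 3-CNF without changing $N$, by adding its gate values to $\mathbf Y$. This decides E-MAJSAT. □

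*Proof of Corollary 2.2.1.* Let $\mu^*$ be optimal, and let $\mu_\theta\propto e^{-E_\theta/\gamma}$ on $\Omega$. Since all $\lambda_L\ge0$, Gibbs' inequality gives

$$F(\theta)+\gamma\boldsymbol D(\mu^*\,\|\,\mu_\theta)=J(\mu^*,\theta)\le\langle\!\langle \mathcal M\rangle\!\rangle_\gamma.$$

The algorithm above finds $\theta$ with $F(\theta)\ge\langle\!\langle \mathcal M\rangle\!\rangle_\gamma-\gamma4^{-k-1}$. By Pinsker's inequality, $\mu_\theta$ is then within $2^{-k-1}$ of $\mu^*$ in total variation. The probability of a partial assignment under $\mu_\theta$ is a ratio of two sums of the kind evaluated above, with denominator at least 1. Both can be approximated with the #SAT oracle. □

### A.3 Polynomially Small Error

Let $f(\mu)=\mathbb E_\mu c-\sum_L\lambda_L\mathrm H_\mu(T_L\mid S_L)$. It depends only on the *edge marginals* $\mu(S_L,T_L)$. For $\mathbf w\in\Omega^N$, let $\hat\mu_{\mathbf w}$ be the empirical distribution of its $N$ entries.

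**Lemma A.3.** *Let $\gamma>0$, $\Omega\ne\emptyset$, and $Z_N=\sum_{\mathbf w\in\Omega^N}\exp(-Nf(\hat\mu_{\mathbf w})/\gamma)$. Then*

$$-\frac{\gamma d\log(N+1)}N\ \le\ -\frac\gamma N\log Z_N-\langle\!\langle \mathcal M\rangle\!\rangle_\gamma\ \le\ \frac{\Lambda d}N.$$

*Proof.* Group the tuples by their empirical edge marginals. There are at most $(N+1)^d$ groups. Each group $\Gamma$ is invariant under permuting coordinates. So the coordinates of a uniformly random element of $\Gamma$ share a distribution $\bar\mu$, and $\bar\mu$ has the edge marginals that define $\Gamma$. By subadditivity of entropy, $\log|\Gamma|\le N\mathrm H(\bar\mu)$. Thus $\Gamma$ contributes at most $\exp(-N[\![\mathcal M]\!]_\gamma(\bar\mu)/\gamma)$ to $Z_N$, which proves the left inequality.

For the right inequality, draw the entries of $\mathbf w$ independently from an optimal $\mu$. The Gibbs variational inequality gives

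$$-\frac\gamma N\log Z_N\le\mathbb Ef(\hat\mu_{\mathbf w})-\gamma\mathrm H(\mu).$$

If $\nu$ is a marginal of $\mu$ on $m$ values and $\hat\nu$ is its empirical version, then

$$0\le\mathrm H(\nu)-\mathbb E\,\mathrm H(\hat\nu)=\mathbb E\,\boldsymbol D(\hat\nu\,\|\,\nu)\le\mathbb E\,\chi^2(\hat\nu\,\|\,\nu)\le m/N.$$

Each conditional entropy is a difference of two such entropies, so its bias is at most $d/N$ in absolute value. The linear term of $f$ has no bias. Hence $\mathbb Ef(\hat\mu_{\mathbf w})\le f(\mu)+\Lambda d/N$. □

**Prop 2.3** (restated). *For fixed $\gamma$ and $W$, approximation to within $1/k$ is NP-hard, and takes randomized polynomial time with a SAT oracle.*

*Proof.* NP-hardness and the case $\gamma=0$ are covered by A.2. Let $\gamma>0$, and check with the oracle that $\Omega\neq\emptyset$. Choose $N$, polynomial in $k$ and the input size, so that the error in Lemma A.3 is at most $1/(3k)$ and $\gamma\log4/N\le 1/(3k)$.

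Because $\gamma$ and $W$ are fixed, the logarithm of each summand of $Z_N$ has polynomially bounded magnitude. After scaling by a common power of two, each summand can therefore be approximated within a factor of 2 by a positive integer computable in polynomial time. The sum of these integers is a #P function. Every #P function can be approximated within a factor of 2, with probability at least $2/3$, in randomized polynomial time with a SAT oracle [12]. We obtain $Z_N$ within a factor of 4, which suffices. □

### A.4 The Limit of Small γ

In a hidden Markov PDG, let $\phi_i(x)$ be the probability that the edge $X_i\to O_i$ gives to $O_i=1$ when $X_i=x$. Put $\phi_i\equiv1$ if $X_i$ has no observation. Define

$$v_n=\phi_n,\qquad v_{i-1}(x)=\phi_{i-1}(x)\Big(\sum_yP_i(y\mid x)\,v_i(y)^{1/\beta_i}\Big)^{\beta_i}.\tag3$$

**Lemma A.4.** *Suppose that $v_0\not\equiv0$. For every $\gamma>0$, the optimal marginal on $X_0$ is proportional to $v_0^{1/\gamma}$. Hence $[\![\mathcal M]\!]^*(X_0)$ is uniform on the maximizers of $v_0$.*

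*Proof.* When $v_{i-1}(x)>0$, equation (3) shows that

$$\tilde P_i(y\mid x)=P_i(y\mid x)\big(\phi_{i-1}(x)\,v_i(y)/v_{i-1}(x)\big)^{1/\beta_i}$$

is a distribution over $y$. Let $\mu$ have finite score. On its support, all observations equal 1, and by backward induction all $v_i(X_i)$ are positive. The sum $\sum_i\beta_i\log(\tilde P_i/P_i)$ telescopes to $\sum_{i=0}^n\log\phi_i(X_i)-\log v_0(X_0)$. So the score equals

$$\begin{aligned}&\sum_i\beta_i\,\mathbb E_\mu\log\frac{\mu(X_i\mid X_{i-1})}{\tilde P_i(X_i\mid X_{i-1})}+\gamma\Big(\mathrm H(X_0)+\sum_i\mathrm H(X_i\mid X_{i-1})-\mathrm H(\mu)\Big)\\&\qquad-\mathbb E_\mu\log v_0(X_0)-\gamma\mathrm H(X_0).\end{aligned}$$

Both terms in the first line are nonnegative. They vanish for the Markov chain with transitions $\tilde P_i$, started from any distribution on $\{v_0>0\}$. The second line is minimized exactly when $\mu(X_0)\propto v_0^{1/\gamma}$. □

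**Prop 3.2** (restated). *Computing $[\![\mathcal M]\!]^*(X_0=1)$ to within $1/5$ is (a) as hard as sum of square roots for binary hidden Markov PDGs, and (b) PosSLP-hard on paths.*

*Proof of (a).* Use states with values $\{0,1\}$, and give every transition confidence 2. Build the chain backwards, tracking $\sigma=\sqrt{v_i(1)/v_i(0)}$ and starting from $\sigma=1$. By (3), two operations are available.

- An identity transition, with an observation satisfying $\phi(1)/\phi(0)=\rho$, multiplies $\sigma$ by $\sqrt\rho$. Here $\rho$ is any positive rational.
- A transition that sends 0 to 0 and sends 1 to a fair coin, with $\phi(1)/\phi(0)=4$, replaces $\sigma$ by $\sigma+1$.

Dividing by $\sqrt{a}$, adding 1, and multiplying by $\sqrt a$ has the effect of adding $\sqrt a$. We can therefore finish with $\sigma=(1+\sum_j\sqrt{a_j})/(1+b)$. By Lemma A.4, the queried probability is at least $1/2$ if $\sum_j\sqrt{a_j}\ge b$, and is 0 otherwise. □

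*Proof of (b).* Let the program compute $g_0=1,g_1,\dots,g_s$. By replacing its output $g$ with $2g-1$, we may assume that $g_s\ne0$.

We use a single observation, at $X_n$, with $v_n=(1,0)$. The graph is then a path. Equation (3) turns each list of numbers $v_i$ into a new list $v_{i-1}$, whose length we choose. With $\beta_i=1$, each new entry can be any rational convex combination of old entries. With $\beta_i=2$, it can be a copy of an old entry, or $G(x,y)=\big((\sqrt x+\sqrt y)/2\big)^2$ for two old entries $x,y$. Writing $A(x,y)=(x+y)/2$, we can thus perform $(x,y)\mapsto(A,G)$ in two layers. Moreover,

$$A-G=\frac{(\sqrt x-\sqrt y)^2}{4}=\frac{(x-y)^2}{16\,G}.\tag4$$

**A tiny gap.** Apply this map $K=s+2$ times to $(1,0)$. The first application gives $(1/2,1/4)$, so all later entries are at least $1/4$. By (4), the gap then stays positive and is at most squared at each step. We reach a pair $(m+\epsilon,m)$ with

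$$m\ge1/4,\qquad0<\epsilon\le2^{-2^K}.\tag5$$

Every entry computed from now on lies in $[m,m+\epsilon]$.

**Signals.** Say that a pair of entries $(x,y)$ carries the *signal* $x-y$. One layer can form any rational linear combination of signals whose coefficients have absolute sum at most 1. To do so, swap a pair to negate it, and give any unused weight to the same entry on both sides. By (4), two layers turn a signal $\sigma$ into $\rho\sigma^2/(16m)$, where $\rho=m/G\in[1-4\epsilon,1]$. Any number of these operations can be done in parallel.

**Simulation.** Let $u_j=(g_0,\dots,g_j)$. Since $g_0=1$, each coordinate of $u_j$ is a product $\ell(u_{j-1})\,\ell'(u_{j-1})$ of two integer linear forms, each with coefficients of absolute sum at most 2.

Put $\kappa_0=\epsilon$ and $\kappa_j=\kappa_{j-1}^2/(128m)$. Write the signals after round $j$ as $\kappa_j\hat u_j$, so that $\hat u_0=u_0$. In round $j$, for each coordinate, apply $(\ell+\ell')/4$ and $(\ell-\ell')/4$ to the current signals, square both results as above, and take half their difference. That coordinate of $\hat u_j$ is then

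$$\tfrac14\Big(\rho_+\,\big((\ell+\ell')(\hat u_{j-1})\big)^2-\rho_-\,\big((\ell-\ell')(\hat u_{j-1})\big)^2\Big),\qquad\rho_\pm\in[1-4\epsilon,1].\tag6$$

If $\rho_\pm$ were 1, this would be $\ell(\hat u_{j-1})\,\ell'(\hat u_{j-1})$.

**Error.** Let $R_j=4^{2^j-1}$, so that $R_0=1$ and $R_j=4R_{j-1}^2$. By (6) and induction, $u_j$ and $\hat u_j$ both have supremum norm at most $R_j$. Let $e_j=\|\hat u_j-u_j\|_\infty$. Replacing $\rho_\pm$ by 1 changes (6) by at most $4\epsilon R_j$. Then replacing $\hat u_{j-1}$ by $u_{j-1}$ changes it by at most $8R_{j-1}e_{j-1}$. Therefore $e_j/R_j\le2e_{j-1}/R_{j-1}+4\epsilon$. Since $e_0=0$,

$$e_s\le4\epsilon\,2^sR_s\le2^{\,s+2^{s+1}-2^{s+2}}<1.$$

As $g_s$ is a nonzero integer, the last signal has the same sign as $g_s$. Let the pair that carries it be $(v_0(1),v_0(0))$. By Lemma A.4, $[\![\mathcal M]\!]^*(X_0=1)$ is 1 if $g_s>0$, and is 0 otherwise.

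The PDG has $O(s)$ variables with $O(s)$ values each, and its table entries are multiples of $1/4$. The numbers $m$, $\epsilon$, and $\kappa_j$ occur only in the analysis, so the reduction takes polynomial time. □

*Proof of Corollary 3.2.1.* For the given $K$, stop the construction at (5), and take $(v_0(1),v_0(0))=(m+\epsilon,m)$. The limiting probability of $X_0=1$ is 1. For $\gamma\ge2^{4-2^K}$, Lemma A.4 gives odds $(1+\epsilon/m)^{1/\gamma}\le e^{1/4}<3/2$. □
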